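# A SHORT PROOF OF CORRECTED OPTIMALITY CONDITIONS FOR GENERALIZED FRACTIONAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

We revisit Zalmai's optimality conditions for minmax fractional variational problems containing arbitrary norms. Two examples show that the piecewise smooth multipliers asserted in his main theorem need not exist. Under his hypotheses (smooth convex data and Slater's condition), we prove that the same conditions characterize optimality once the constraint multipliers are allowed to be measures and the norm multipliers bounded Borel functions. Necessity follows from one application of the Hahn–Banach theorem, and sufficiency from one inequality. The measures have bounded densities when the velocity gradients of the active constraints are positively linearly independent. With the enlarged class of multipliers, weak and strong duality follow for all ten of his dual problems, as does strict converse duality under a strict convexity assumption.

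2020 Mathematics Subject Classification: 49K35, 49N15, 90C32, 90C47.

**1. Introduction.** The subject of this paper is the following problem, studied by Zalmai [12]:

(P)

$$\text{Minimize }\ \varphi(x)=\max_{1\le i\le k}\frac{\Phi_i(x)}{\Psi_i(x)} \tag{1.1}$$

over $x\in \mathrm{PWS}^n[a,b]$, subject to $x(a)=x^a$, $x(b)=x^b$, and

$$G_j(x)(t)\equiv h_j(t,x,\dot x)+\|C_j(t)x\|\le 0,\qquad t\in[a,b],\quad 1\le j\le m, \tag{1.2}$$

where

$$\Phi_i(x)=\int_a^b\big[f_i(t,x,\dot x)+\|A_i(t)x\|\big]dt,\qquad \Psi_i(x)=\int_a^b\big[g_i(t,x,\dot x)-\|B_i(t)x\|\big]dt. \tag{1.3}$$

The elements of $\mathrm{PWS}^n[a,b]$ are the continuous, piecewise continuously differentiable arcs in $\mathbb R^n$. At a corner, an inequality involving $\dot x$ refers to both one-sided derivatives. The functions $f_i,g_i,h_j$ are continuously differentiable on $[a,b]\times\mathbb R^n\times\mathbb R^n$. The matrices $A_i,B_i,C_j$ are continuous in $t$ and have $p_i,q_i,r_j$ rows, respectively. Each norm term carries its own arbitrary norm, identified by its argument, and $\|\cdot\|^*$ denotes the dual norm. On the feasible set $\mathbb F$ it is assumed that $\Phi_i\ge0$ and $\Psi_i>0$. The remaining hypotheses of [12] are these.

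- (a) For every $t$, the functions $f_i(t,\cdot,\cdot)$, $-g_i(t,\cdot,\cdot)$, and $h_j(t,\cdot,\cdot)$ are convex.
- (b) Some $\bar x\in\mathbb F$ satisfies all the inequalities (1.2) strictly (Slater's condition).

The main result of [12] is its Theorem 3.2, which, with its converse, underlies ten duality models. It asserts that an optimal arc satisfies an Euler equation and complementarity conditions with piecewise smooth multipliers. The proof passes through two auxiliary problems to a variant of a theorem of Chandra, Craven, and Husain [2].

*That theorem is false as printed, so we cannot prove it in its literal form.* The error lies in the regularity of the multipliers: the norm multipliers may have to jump, and the constraint multipliers may fail to be functions at all (Examples 3.4 and 3.5). We keep all the hypotheses and all the multiplier relations, and enlarge only the class of multipliers. The sufficiency and weak duality theorems of [12] are contained in our results as they stand. Its necessity, strong duality, and strict converse duality theorems are obtained for the enlarged class.

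The argument quotes no multiplier rule, theorem of the alternative, minimax theorem, or subdifferential calculus. The ratios, constraints, and norms are placed in a single sublinear functional, and all the multipliers are read off from one linear functional below it. The five long computations that give sufficiency and weak duality in [12] are replaced by the inequality (3.5).

The ingredients have a history. Subtracting the optimal ratio times the denominator is Dinkelbach's device [3], also used in [12]. Replacing a constrained problem by the maximum of its cost increment and its constraints is a familiar reduction; see Ioffe [8]. The derivation of multipliers from sublinear functionals, in the tradition of Mazur, Orlicz, and König, is developed in [9, 11]. Measure multipliers for state constraints go back to Dubovitskii and Milyutin [5], and for convex problems to Rockafellar [10] and Hager and Mitter [7]. Thus the need for measures is well known in optimal control.

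The closest result known to us for mixed constraints without regularity is that of Dmitruk and Osmolovskii [4]; see [1] for recent developments. They treat the harder case of bounded measurable controls, by approximate separation of cones. Our contribution is the short direct argument available for (P), where an arc has finitely many corners, together with the correction of [12]. We refer to [2] only in the form in which it is quoted in [12].

Section 2 contains two elementary lemmas. The optimality conditions and the counterexamples are in Section 3. Section 4 treats the two parametric dual problems, and Section 5 reduces the eight parameter-free ones to them.

**2. Preliminaries.** We use three textbook facts [6].

- *Hahn–Banach.* If a sublinear functional $S$ on a real vector space is nonnegative on a subspace, then some linear functional $\Lambda\le S$ vanishes on that subspace.
- *Riesz.* If $T$ is a compact metric space, a linear functional on $C(T)$ dominated by $d\mapsto\max_T d$ is integration against a Borel probability measure.
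- For a finite Borel measure $\sigma$ on such a space, the continuous functions are dense in $L^1(\sigma)$, and the dual of $L^1(\sigma)$ is $L^\infty(\sigma)$.

Let $X$ be the set of arcs in $\mathrm{PWS}^n[a,b]$ with the prescribed end values, and $X_0$ the space of those vanishing at both ends. Given $y\in X$, cut $[a,b]$ at the corners of $y$, and let $K=K(y)$ be the disjoint union of the resulting closed intervals. Each corner then occurs twice, $K$ is compact, and $\dot y$ is continuous on $K$. If $y$ has no corners, $K=[a,b]$. (This is the closure in measure of $\dot y$, in the terminology of [4].)

For any arc $x$, define $\dot x$ on each interval of $K$ as the right derivative, except at the right endpoint, where the left derivative is used. Then $\dot x$ is a bounded Borel function depending linearly on $x$. Put

$$V=\{\eta\in X_0:\ \dot\eta\text{ is continuous on }K\}.$$

Lebesgue measure on $K$ is written $dt$. For a measure $Q$ on $K$, we write $Q[a,t]$ for the measure of the part of $K$ lying over $[a,t]$.

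**LEMMA 2.1.** *Let $\sigma\ge0$ be a finite Borel measure on $K$. Let $\ell$ be a linear functional on $C(K,\mathbb R^r)$ with $\ell(w)\le\int\|w\|\,d\sigma$ for all $w$, and with equality at $w=w_0$. Then $\ell(w)=\int\zeta^Tw\,d\sigma$ for a Borel function $\zeta$ such that $\|\zeta\|^*\le1$ and $\zeta^Tw_0=\|w_0\|$ everywhere on $K$.*

**PROOF.** The functional extends to $L^1(\sigma;\mathbb R^r)$ with the same bound, so it is represented by a bounded Borel function $\zeta$. Test it on the functions $z\mathbf 1_E$, with $E$ Borel and $z$ in a countable dense subset of $\mathbb R^r$. This gives $\|\zeta\|^*\le1$ almost everywhere. Equality at $w_0$ then gives $\zeta^Tw_0=\|w_0\|$ almost everywhere.

On the exceptional null set, replace $\zeta(t)$ by $s(w_0(t))$, where $s(w)$ is the maximizer of $z^Tw$ over the dual unit ball with least Euclidean length $|z|$. The map $s$ is Borel, because it is the pointwise limit, as $\rho\to\infty$, of the continuous Euclidean projections $z_\rho$ of $\rho w$ onto that ball. Indeed, $z_\rho$ maximizes $z^Tw-|z|^2/(2\rho)$ there, so $|z_\rho|\le|s(w)|$ and $z_\rho^Tw\to\|w\|$. $\square$

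The second lemma is that of du Bois-Reymond, stated for measures.

**LEMMA 2.2.** *For finite $\mathbb R^n$-valued Borel measures $P,Q$ on $K$, put $I(\eta)=\int\eta^TdQ+\int\dot\eta^TdP$. The following are equivalent:* (i) *$I=0$ on $V$;* (ii) *$dP=(c+Q[a,t])\,dt$ for some $c\in\mathbb R^n$;* (iii) *$I=0$ on $X_0$.*

**PROOF.** For $\eta\in X_0$ we have $\eta(t)=-\int_t^b\dot\eta\,ds$. Fubini's theorem gives $I(\eta)=\int\dot\eta^TdR$, where $dR=dP-Q[a,t]\,dt$. The derivatives of the elements of $V$ are exactly the continuous functions on $K$ with mean zero. Hence (i) implies $dR=c\,dt$ with $c=R(K)/(b-a)$, which is (ii). Since $\int\dot\eta\,dt=0$ on $X_0$, (ii) implies (iii). Finally, $V\subset X_0$. $\square$

**3. Optimality conditions.** A *multiplier system at* $y\in X$ consists of a number $\lambda\ge0$, a vector $u\in\mathbb R^k_+$, finite Borel measures $\mu_j\ge0$ on $K(y)$, and Borel functions $\alpha^i,\beta^i,\gamma^j$ on $K(y)$, with values in $\mathbb R^{p_i},\mathbb R^{q_i},\mathbb R^{r_j}$, such that everywhere

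$$\|\alpha^i\|^*\le1,\qquad\|\beta^i\|^*\le1,\qquad\|\gamma^j\|^*\le1. \tag{3.1}$$

The system is *normal* if $\sum_iu_i=1$. Its Lagrangian is $L=\Pi-\lambda\Gamma+\Delta$, where

$$\begin{aligned}
\Pi(x)&=\sum_iu_i\int\big[f_i(t,x,\dot x)+\alpha^{iT}A_ix\big]dt,\\
\Gamma(x)&=\sum_iu_i\int\big[g_i(t,x,\dot x)-\beta^{iT}B_ix\big]dt,\\
\Delta(x)&=\sum_j\int\big[h_j(t,x,\dot x)+\gamma^{jT}C_jx\big]d\mu_j.
\end{aligned} \tag{3.2}$$

Let $\nabla_2,\nabla_3$ denote the gradients with respect to $x$ and $\dot x$, evaluated at $(t,y,\dot y)$. The first variation of $L$ is $L'(y)\eta=\int\eta^TdQ+\int\dot\eta^TdP$, with

$$\begin{aligned}
dQ&=\sum_iu_i\big[\nabla_2f_i+A_i^T\alpha^i-\lambda(\nabla_2g_i-B_i^T\beta^i)\big]dt+\sum_j\big[\nabla_2h_j+C_j^T\gamma^j\big]d\mu_j,\\
dP&=\sum_iu_i\big[\nabla_3f_i-\lambda\nabla_3g_i\big]dt+\sum_j\nabla_3h_j\,d\mu_j.
\end{aligned} \tag{3.3}$$

By Lemma 2.2, $L'(y)$ vanishes on $X_0$ if and only if the *Euler equation* holds:

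$$dP=\big(c+Q[a,t]\big)\,dt\quad\text{for some }c\in\mathbb R^n. \tag{3.4}$$

Under (a), every $x\in X$ satisfies

$$\sum_iu_i\big[\Phi_i(x)-\lambda\Psi_i(x)\big]+\sum_j\int G_j(x)\,d\mu_j\ \ge\ L(x)\ \ge\ L(y)+L'(y)(x-y). \tag{3.5}$$

The first inequality follows from (3.1). The second is obtained by integrating the gradient inequalities for $f_i$, $-g_i$, and $h_j$.

The following theorem is the corrected form of [12, Theorem 3.2].

**THEOREM 3.1** (necessity). *Assume* (a) *and* (b), *and let $x^*$ be optimal for* (P). *Then there is a normal multiplier system at $y=x^*$, with $\lambda=\varphi(x^*)$, that satisfies* (3.4) *and, for all $i$ and $j$,*

$$u_i\big[\Phi_i(x^*)-\lambda\Psi_i(x^*)\big]=0,\qquad\int G_j(x^*)\,d\mu_j=0, \tag{3.6}$$

$$\alpha^{iT}A_ix^*=\|A_ix^*\|,\quad\beta^{iT}B_ix^*=\|B_ix^*\|,\quad\gamma^{jT}C_jx^*=\|C_jx^*\|\quad\text{on }K(x^*). \tag{3.7}$$

**PROOF.** Put $\lambda=\varphi(x^*)\ge 0$ and $K=K(x^*)$.

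*Step 1: a sublinear functional.* Let $T$ be the disjoint union of $k$ points, denoted by $i$, and $m$ copies of $K$, whose points are denoted by $(j,t)$. Let $W$ be the space of families $w=(w_A^i,w_B^i,w_C^j)$ of continuous functions on $K$ with values in $\mathbb R^{p_i},\mathbb R^{q_i},\mathbb R^{r_j}$. Write $Mx=(A_ix,B_ix,C_jx)\in W$. For $x\in x^*+V$ and $w\in W$, define $H(x),N(w)\in C(T)$ by

$$\begin{aligned}
H(x)(i)&=\int(f_i-\lambda g_i)(t,x,\dot x)\,dt,&\qquad H(x)(j,t)&=h_j(t,x,\dot x),\\
N(w)(i)&=\int\big(\|w_A^i\|+\lambda\|w_B^i\|\big)dt,&\qquad N(w)(j,t)&=\|w_C^j(t)\|.
\end{aligned}$$

The functional

$$S(d,w)=\max_T\,[\,d+N(w)\,]$$

is sublinear on $C(T)\times W$. The values of $H(x)+N(Mx)$ are the numbers $\Phi_i(x)-\lambda\Psi_i(x)$ and $G_j(x)(t)$. Therefore $S(H(x),Mx)\ge0$, since otherwise $x$ would be feasible with $\varphi(x)<\lambda$. Moreover, $S(e^*)=0$ for $e^*=(H(x^*),Mx^*)$.

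*Step 2: Hahn–Banach.* For $\eta\in V$, continuous differentiability gives $H(x^*+\varepsilon\eta)=H(x^*)+\varepsilon H'(x^*)\eta+o(\varepsilon)$ uniformly on $T$. Put $J\eta=(H'(x^*)\eta,M\eta)$, and let $e=se^*+J\eta$ with $s\in\mathbb R$. Applying Step 1 to $x^*+\varepsilon\eta$, we get, as $\varepsilon\downarrow0$,

$$0\le S(e^*+\varepsilon J\eta)+o(\varepsilon)=S\big((1-\varepsilon s)e^*+\varepsilon e\big)+o(\varepsilon)\le\varepsilon S(e)+o(\varepsilon).$$

Thus $S\ge0$ on the subspace $\mathbb Re^*+JV$, and some linear $\Lambda\le S$ vanishes on that subspace.

*Step 3: the multipliers.* Since $\Lambda(d,0)\le\max_Td$, we have $\Lambda(d,0)=\int d\,d\nu$ for a probability measure $\nu$ on $T$. Let $u_i$ be its mass at $i$, and $\mu_j$ its restriction to the $j$th copy of $K$. Put $\ell(w)=\Lambda(0,w)$. From $\Lambda(-N(w),w)\le S(-N(w),w)=0$ we obtain

$$\ell(w)\le\int N(w)\,d\nu. \tag{3.8}$$

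Consequently,

$$0=\Lambda(e^*)=\int H(x^*)\,d\nu+\ell(Mx^*)\le\int\big[H(x^*)+N(Mx^*)\big]d\nu\le0.$$

The last integrand is nonpositive, so (3.6) holds, and (3.8) is an equality at $w=Mx^*$.

Each side of (3.8) is a sum over the components of $w$, and (3.8) holds for each component separately. Hence equality holds in each component of $Mx^*$. Lemma 2.1, with $\sigma$ equal to $u_i\,dt$, $\lambda u_i\,dt$, and $\mu_j$, now supplies $\alpha^i,\beta^i,\gamma^j$ satisfying (3.1) and (3.7). For this multiplier system,

$$L(x^*)=\Lambda(e^*)=0,\qquad L'(x^*)\eta=\Lambda(J\eta)=0\quad(\eta\in V).$$

By Lemma 2.2, (3.4) holds and $L'(x^*)=0$ on $X_0$.

*Step 4: normality.* If $u=0$, the $\mu_j$ have total mass one, and (3.5) at the Slater arc gives $0>\sum_j\int G_j(\bar x)\,d\mu_j\ge0$. Hence $u\ne0$, and we divide $u$ and the $\mu_j$ by $\sum_iu_i$. $\square$

**THEOREM 3.2** (sufficiency). *Assume* (a). *Suppose that a normal multiplier system at $x^*\in\mathbb F$, with $\lambda=\varphi(x^*)$, satisfies* (3.6), (3.7), *and*

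$$L'(x^*)(x-x^*)\ge0\quad\text{for all }x\in\mathbb F, \tag{3.9}$$

*the last condition being automatic if* (3.4) *holds. Then $x^*$ is optimal for* (P).

**PROOF.** By (3.6) and (3.7), $L(x^*)=0$. For $x\in\mathbb F$, (3.5) therefore gives $\sum_iu_i[\Phi_i(x)-\lambda\Psi_i(x)]\ge0$. Some bracket is nonnegative, so $\varphi(x)\ge\lambda$. $\square$

To compare these statements with [12], suppose that $d\mu_j=v_j\,dt$. Then $P$ and $Q$ have densities $p$ and $q$, and (3.4) says that $p(t)=c+\int_a^tq\,ds$ almost everywhere. This is the Euler equation $q-Dp=0$ of [12, (3.3)], where $D$ is defined as the inverse of integration. Our (3.1), (3.6), and (3.7) become [12, (3.4)–(3.8)]. Condition (3.9) is [12, (3.15)], and it follows from [12, (3.14)] by integration by parts. Thus Theorem 3.2 contains [12, Theorems 3.4 and 3.5].

The parameter-free conditions of [12, Theorem 3.6] follow in measure form. Substitute $\lambda=\Pi(x^*)/\Gamma(x^*)$, multiply (3.4) by $\Gamma(x^*)>0$, and absorb this factor into the $\mu_j$.

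As is usual for mixed constraints (see [4, Section 1]), a regularity condition turns the measures into functions.

**COROLLARY 3.3.** *In Theorem 3.1, suppose that at each $t\in K(x^*)$ no nontrivial nonnegative combination of the vectors $\nabla_3h_j$ with $G_j(x^*)(t)=0$ vanishes. Then $d\mu_j=v_j\,dt$ with $v_j$ bounded. Hence the conditions of* [12, Theorem 3.2] *hold with bounded measurable multipliers, the Euler equation holding almost everywhere in integrated form.*

**PROOF.** Consider the pairs $(t,\theta)$ with $t\in K$, $\theta$ in the unit simplex of $\mathbb R^m$, and $\sum_j\theta_jG_j(x^*)(t)=0$. They form a compact set, on which $|\sum_j\theta_j\nabla_3h_j|\ge\delta$ for some $\delta>0$.

Put $\bar\mu=\sum_j\mu_j$ and $\theta_j(t)=d\mu_j/d\bar\mu$. By (3.6), $(t,\theta(t))$ lies in this set $\bar\mu$-almost everywhere. So $\delta\bar\mu$ is dominated by the total variation of $\sum_j\nabla_3h_j\,d\mu_j$. By (3.3) and (3.4), the latter measure has a bounded density with respect to $dt$. $\square$

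We now show that both enlargements of the multiplier class are needed. In both examples $n=k=m=1$, $g=1$, and $B=C=0$, and all the hypotheses of Section 1 hold.

**EXAMPLE 3.4** (a norm multiplier must jump). Take $A=1$ and $h=-1$, and consider

$$\text{Minimize }\int_{-1}^1\big(\tfrac12\dot x^2+|x|\big)dt\quad\text{subject to }x(\pm1)=\pm\tfrac32.$$

The arc $x^*=t+t|t|/2$ has $\dot x^*=1+|t|$ and $\ddot x^*=\operatorname{sgn}t=\operatorname{sgn}x^*$ for $t\neq0$. For $\eta\in X_0$, convexity shows that the cost of $x^*+\eta$ exceeds that of $x^*$ by at least $\int(\dot x^*\dot\eta+\eta\operatorname{sgn}t)\,dt=0$. So $x^*$ is optimal. The relation $\alpha x^*=|x^*|$ forces $\alpha(t)=\operatorname{sgn}t$ for $t\ne0$, and no such $\alpha$ belongs to $\mathrm{PWS}^1[-1,1]$.

Admitting jumps does not rescue the printed theorem, as the next example shows.

**EXAMPLE 3.5** (a constraint multiplier must be singular). Let $\kappa$ be the Cantor function, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. Then $\omega(s)=\int_0^s\kappa$ is nonnegative, convex, and continuously differentiable. Take $A=0$, and consider

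$$\text{Minimize }\int_{-1}^2\omega(t-\dot x)\,dt\quad\text{subject to }\ -x-\operatorname{dist}(t,[0,1])^2\le0,\quad x(-1)=x(2)=0.$$

Slater's condition holds with $\bar x=(t+1)(2-t)$. Every feasible $x$ is nonnegative on $[0,1]$, so

$$\int_{-1}^2\big[\omega(t-\dot x)-\omega(t)\big]dt\ \ge\ -\int_{-1}^2\kappa\,\dot x\,dt=\int_0^1x\,d\kappa\ \ge\ 0.$$

Hence $x^*\equiv0$ is optimal. Along this arc $\nabla_3f=-\kappa(t)$ and $\nabla_2h=-1$, so the Euler equation of [12] reads $D\kappa=v$. No integrable $v$ satisfies it, because $\kappa$ is not absolutely continuous on $[0,1]$. This remains true if the equation is waived at finitely many points. The multiplier provided by Theorem 3.1 is the Cantor measure $\mu=d\kappa$.

Up to a positive factor in $v$, the same equation is required at $x^*$ by Theorems 2.1, 3.6, 3.7, and 7.1 of [12], and by its strong duality Theorems 4.2, 5.2, 5.5, and 6.2. Example 3.5 therefore refutes their printed forms as well.

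**4. Duality model I.** The variables of the parametric dual problems are an arc $y\in X$ and a normal multiplier system at $y$:

(DI) Maximize $\lambda$ subject to $L(y)\ge0$ and $L'(y)=0$ on $X_0$;

($\tilde{\mathrm D}$I) Maximize $\lambda$ subject to $L(y)\ge0$ and $L'(y)(x-y)\ge0$ for all $x\in\mathbb F$.

Every feasible point of (DI) is feasible for ($\tilde{\mathrm D}$I). A feasible point of the problem of the same name in [12] is feasible here, with $d\mu_j=v_j\,dt$. For the pointwise variant [12, (4.6)], one integrates by parts.

**THEOREM 4.1** (weak duality). *Under* (a), *$\varphi(x)\ge\lambda$ for every $x\in\mathbb F$ and every feasible point of either dual problem.*

**PROOF.** The right side of (3.5) is nonnegative and $G_j(x)\le0$. Hence $\Phi_i(x)\ge\lambda\Psi_i(x)$ for some $i$. $\square$

**THEOREM 4.2** (strong duality). *Under* (a) *and* (b), *if $x^*$ is optimal for* (P), *then both dual problems have an optimal solution with $y=x^*$ and $\lambda=\varphi(x^*)$.*

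**PROOF.** The system of Theorem 3.1 is feasible for both problems, and it is optimal by Theorem 4.1. $\square$

**THEOREM 4.3** (strict converse duality). *Assume* (a) *and* (b). *Let $x^*$ be optimal for* (P), *and let $y$, with its multiplier system, be optimal for either dual problem. Suppose that one of the following functions is strictly convex for every $t$:*

- *some $f_i(t,\cdot,\cdot)$ with $u_i>0$;*
- *some $-g_i(t,\cdot,\cdot)$ with $\lambda u_i>0$;*
- *some $h_j(t,\cdot,\cdot)$ such that $\mu_j$ gives positive mass to every interval of positive length.*

*Then $y=x^*$ and $\lambda=\varphi(x^*)$.*

**PROOF.** Theorem 4.2 gives $\lambda=\varphi(x^*)$. If $y\ne x^*$, the two arcs differ throughout an interval, so the second inequality in (3.5) is strict at $x=x^*$. This is impossible, since the left side of (3.5) is nonpositive and the right side is nonnegative. $\square$

The factor $\lambda$ in the second alternative is absent from [12, Theorem 4.3], but it is needed: if all the numerators vanish identically, every feasible arc is optimal.

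**5. Duality models II and III.** The parameter-free problems have the same variables, without $\lambda$. Write $\Pi,\Gamma,\Delta$ for the values of (3.2) at $y$, and use primes for their first variations there. Following [12], we consider only points at which

$$\Pi\ge0,\qquad\Gamma>0,\qquad\sum_j\big[h_j(t,y,\dot y)+\gamma^{jT}C_jy\big]d\mu_j\ge0. \tag{5.1}$$

The last condition is an inequality between measures, and it implies $\Delta\ge0$. The two basic problems are:

(DIIA) Maximize $\Pi/\Gamma$ subject to (5.1) and $\Gamma\Pi'-\Pi\Gamma'+\Delta'=0$ on $X_0$;

(DIIIA) Maximize $(\Pi+\Delta)/\Gamma$ subject to (5.1) and $\Gamma(\Pi'+\Delta')-(\Pi+\Delta)\Gamma'=0$ on $X_0$.

Adding the constraints (3.7), with $y$ in place of $x^*$, gives (DII) and (DIII). Each of these four problems has a variant in which the linear form is only required to be nonnegative at $x-y$ for all $x\in\mathbb F$. These are the measure versions of the eight problems in [12, Sections 5 and 6], where we read $\Gamma$ for the $\Psi$ in [12, (6.32)].

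**THEOREM 5.1.** *Theorems 4.1, 4.2, and 4.3 hold, under their respective assumptions, for each of these eight problems, with $\lambda$ denoting the dual objective value.*

**PROOF.** Take a feasible point, and let $\lambda\ge0$ be its objective value. For a problem of type II, replace each $\mu_j$ by $\mu_j/\Gamma$. In both types, the linear form in the constraint, divided by $\Gamma$, is then $L'(y)$. Also, $L(y)=\Delta/\Gamma\ge0$ in type II and $L(y)=0$ in type III. We thus obtain a feasible point of ($\tilde{\mathrm D}$I) with the same $y$, $u$, and objective value. Weak duality follows.

For the system of Theorem 3.1, the measure in (5.1) is zero, and

$$\Gamma=\sum_iu_i\Psi_i(x^*)>0,\qquad\Pi=\lambda\Gamma\ge0.$$

This system is feasible for the problems of type III as it stands, and for those of type II after each $\mu_j$ is multiplied by $\Gamma$. Its objective value is $\varphi(x^*)$, which proves strong duality.

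The construction in the first paragraph therefore takes optimal points to optimal points of ($\tilde{\mathrm D}$I), and Theorem 4.3 applies. $\square$
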